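\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cD}{\mathcal D}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\title{A Triply Corrected Variance Estimator for Linear GMM\\ with Many Misspecified Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hwang, Kang, and Lee (2022) prove that their doubly corrected variance estimator for linear GMM is consistent under misspecification when the number of moments $q$ is fixed. We let $q$ be a fixed fraction of the sample size $n$. The one-step and two-step estimators remain asymptotically normal around the minimizers of their expected criteria, and a closed-form third correction estimates their variances consistently. Misspecification may be global, and no reduced form or independence across moments is assumed. The double correction itself is consistent when $q/n\to0$ and can fail at every positive limit of $q/n$ below one. For cross-fitted GMM, the new formula gives confidence intervals for the true parameter if the model is correct, and for the root of a linear combination of the population moments if it is not.
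\end{abstract}

\section{Introduction}

The standard error of the two-step generalized method of moments (GMM) estimator has been corrected twice. Windmeijer (2005) accounted for the preliminary estimate inside the weight matrix. Hwang, Kang, and Lee (2022; HKL below) added the terms that arise because over-identified sample moments cannot all be set to zero. Their Theorem 1 says that one-step and two-step linear GMM are asymptotically normal, and that the doubly corrected variance estimator is consistent, whether or not the moment conditions hold.

That theorem fixes the number of moments $q$. HKL point out that their formula is not designed for many moments. They also find that their $t$ test over-rejects as $q$ grows, and they leave this problem open.

This paper extends both conclusions of their theorem to $q$ proportional to the sample size $n$. The estimated weight matrix is then inconsistent, and interactions of every order among the observations contribute to the variance. We show that these contributions can be summed and estimated by solving a linear system. There are three results.

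First, the resulting \emph{triply corrected} variance estimator is consistent, and the GMM estimators are asymptotically normal around the minimizers of their expected criteria (Theorem 1). For $q=o(\sqrt n)$ these centers can be replaced by the usual pseudo-true values. Second, $q=o(n)$ is the exact range in which the double correction is generally consistent (Theorem 2). In a correctly specified example with $q=n/2$, its nominal 95\% interval has limiting coverage 87\%. Third, the formula applies to cross-fitted GMM, whose center is exactly the true parameter under correct specification (Theorem 3). One interval is thus valid with or without misspecification when $q$ is proportional to $n$.

For fixed $q$, inference under misspecification is developed by Hall and Inoue (2003), Lee (2014), Hansen and Lee (2021), and Kang (2026). Kline (2026) allows $q^2/n\to0$ with local, exchangeable specification errors. Bekker (1994) and Newey and Windmeijer (2009) study many moments in correctly specified models. Han and Phillips (2006) show that GMM with many moments need not converge to the true parameter, and our choice of center follows their work. Evdokimov and Koles\'ar (2018) and Yap (2024) combine many instruments with heterogeneous effects. They treat one-step instrumental variable (IV) procedures with linear reduced forms, and not an estimated efficient weight. Chang and Kuchibhotla (2026) debias smooth functionals of inverse covariance matrices, which keeps the population target but requires dimension $o(n)$.

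The proofs use several known ideas. Efron and Stein (1981) explain the upward bias of the jackknife, and El Karoui and Purdom (2018) show that it persists in proportional dimension. Inverting a matrix of squared hat-matrix entries goes back to Hartley, Rao, and Kiefer (1969); see Cattaneo, Jansson, and Newey (2018). There it recovers conditional error variances, whereas our target includes the randomness of the design. El Karoui and K\"osters (2011) apply leave-one-out variance bounds to quadratic forms like ours. Central limit theorems for such forms with independent or elliptical coordinates are given by Bai, Miao, and Pan (2007) and Yin and Zhou (2023). Expressing a variance through partly overlapping samples is a device of Chatterjee (2008). Overlapping fits also appear in a recent analysis of cross-validation (arXiv:2612.41595).

Section 2 recalls the double correction and Section 3 defines the triple correction. Section 4 states the main theorem. Section 5 treats cross-fitting and Section 6 gives examples. Appendix A contains the proofs, and Appendix B the calculations for the second example.

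\section{Double Correction of Hwang, Kang, and Lee (2022)}

Let $X_1,\dots,X_n$ be i.i.d., and let $g_i(\theta)=g_i(0)+G_i\theta$ be a $q\times1$ function of $X_i$ and $\theta\in\mathbb R^k$. The one-step weight is built from
\[
W(X_i)=B+U_iU_i',
\]
where $B\succeq0$ is nonrandom and $U_i$ is a function of $X_i$ with a fixed number of columns. This covers the identity weight and two-stage least squares (2SLS). For fixed $q$ it covers every positive semidefinite $W(X_i)$.

Write $g_n(\theta)$, $G_n$, $W_n$, $\Omega_n(\theta)$ for the sample means of $g_i(\theta)$, $G_i$, $W(X_i)$, $g_i(\theta)g_i(\theta)'$, and $g(\theta)$, $G$, $W$, $\Omega(\theta)$ for their expectations. The estimators are
\[
\hat\theta_1=\argmin_\theta g_n(\theta)'W_n^{-1}g_n(\theta),\qquad
\hat\theta_2(\vartheta)=\argmin_\theta g_n(\theta)'\Omega_n(\vartheta)^{-1}g_n(\theta),\qquad
\hat\theta_2=\hat\theta_2(\hat\theta_1).
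\]
The pseudo-true values $\theta_1$ and $\theta_2$ minimize $g(\theta)'W^{-1}g(\theta)$ and $g(\theta)'\Omega(\theta_1)^{-1}g(\theta)$.

Put $\Xi_{1i}=W(X_i)$ and $\Xi_{2i}=g_i(\hat\theta_1)g_i(\hat\theta_1)'$, with sample means $\Xi_1$ and $\Xi_2$. Define $\widehat Q_j=G_n'\Xi_j^{-1}G_n$ and
\[
m_{ji}=G_n'\Xi_j^{-1}g_i(\hat\theta_j)+G_i'\Xi_j^{-1}g_n(\hat\theta_j)-G_n'\Xi_j^{-1}\Xi_{ji}\Xi_j^{-1}g_n(\hat\theta_j).
\]
The first-order conditions give $\sum_im_{ji}=0$. Windmeijer's matrix $\widehat D_n$ is the derivative of $\hat\theta_2(\vartheta)$ at $\hat\theta_1$. With $m_i=(m_{1i}',m_{2i}')'$, the doubly corrected estimator is
\begin{equation}\label{dc}
\widehat V_{dc}(\hat\theta_j)=\widehat M_j\Big(\frac1n\sum_im_im_i'\Big)\widehat M_j',\qquad
\widehat M_1=[\widehat Q_1^{-1},\,0],\quad \widehat M_2=[\widehat D_n\widehat Q_1^{-1},\,\widehat Q_2^{-1}].
\end{equation}

HKL assume that $q$ and the law of $X_i$ are fixed, that $W$ and $\Omega(\theta_1)$ are nonsingular, that $G$ has full column rank, and that $E\|g_i(\theta_1)\|^4$, $E\|G_i\|^4$ and $E\|W(X_i)\|^2$ are finite. They conclude that $\sqrt n(\hat\theta_j-\theta_j)\dto N(0,V_j)$ and $\widehat V_{dc}(\hat\theta_j)\pto V_j$ for $j=1,2$.

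\section{Triple Correction}

Collect the data in the $q\times d$ matrix $Z_i=[g_i(0),G_i,U_i]$, with sample mean $\bar Z$. Let $u(\theta)=(1,\theta',0')'$ and $J=\partial u/\partial\theta'$, so that $g_i(\theta)=Z_iu(\theta)$ and $G_i=Z_iJ$.

A \emph{block} $a$ is a pair of positive semidefinite matrices $w_a$ ($d\times d$) and $B_a$ ($q\times q$). It defines
\[
\Xi_a=B_a+\frac1n\sum_iZ_iw_aZ_i',\qquad \Phi_a=\bar Z'\Xi_a^{-1}\bar Z .
\]
The two steps of GMM are blocks. For $a=1$, take $B_1=B$ and let $w_1$ select the columns $U_i$. For $a=2$, take $B_2=0$ and $w_2=u(\hat\theta_1)u(\hat\theta_1)'$. The first-order conditions read $J'\Phi_ju(\hat\theta_j)=0$, so we need the covariances of the entries of $\Phi_1$ and $\Phi_2$.

For each block, dropping its index, define the $d\times d$ matrices
\begin{gather}
H_{il}=\tfrac1nZ_i'\Xi^{-1}Z_l,\qquad \hat s_i=Z_i'\Xi^{-1}\bar Z,\qquad \hat e_i=I-w\hat s_i,\qquad \hat\kappa_i=I-wH_{ii},\notag\\
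\hat\phi_i=\hat s_i+\hat s_i'-\hat s_i'w\hat s_i-\hat e_i'H_{ii}\hat\kappa_i^{-1}\hat e_i,\qquad
\hat h_{il}=(\hat\kappa_i')^{-1}H_{il}\hat\kappa_l^{-1}.\label{phi}
\end{gather}
The matrix $\hat\phi_i$ is the exact contribution of observation $i$ to $n\Phi$, given the others. In $J'\hat\phi_{ji}u(\hat\theta_j)$, its first three terms give $m_{ji}$ up to a vector that does not depend on $i$. We call its fourth term the \emph{leverage term}.

The sample covariance of the $\hat\phi_i$ is a jackknife estimator, so it counts each interaction among observations several times. To remove the excess for blocks $a$ and $b$, form three matrices from $d^2\times d^2$ cells:
\begin{itemize}
\item $\hat v$ stacks the cells $\hat e_{ai}\otimes\hat e_{bi}$, $i=1,\dots,n$;
\item $\widehat\Lambda$ has diagonal cells $(\hat\kappa_{ai}w_a)\otimes(\hat\kappa_{bi}w_b)$ and zeros elsewhere;
\item $\widehat K$ has cells $\hat h_{a,il}\otimes\hat h_{b,il}$ for $i\ne l$ and zeros for $i=l$.
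\end{itemize}
For symmetric $d\times d$ matrices $A$ and $\tilde A$, let
\begin{equation}\label{Chat}
\widehat C_{ab}(A,\tilde A)=\widehat{\Cov}\big\{\tr(A\hat\phi_{ai}),\tr(\tilde A\hat\phi_{bi})\big\}
-\frac2n\tr\big\{(A\otimes\tilde A)\,\hat v'\widehat K(I+\widehat\Lambda\widehat K)^{-1}\hat v\big\},
\end{equation}
where $\widehat{\Cov}$ is the sample covariance over $i$ with divisor $n$. We call the last term the \emph{interaction term}.

Let $A_{j\mu}$ be the symmetric part of $J[.,\mu]u(\hat\theta_j)'$, where $J[.,\mu]$ is column $\mu$ of $J$. Let $\widehat\Sigma$ be the $2k\times2k$ matrix whose $(a,b)$ submatrix has entries $\widehat C_{ab}(A_{a\mu},A_{b\nu})$, $\mu,\nu\le k$. The triply corrected variance estimator is
\begin{equation}\label{tc}
\widehat V_{tc}(\hat\theta_j)=\widehat M_j\widehat\Sigma\widehat M_j'.
\end{equation}
Dropping the leverage and interaction terms gives back \eqref{dc} exactly. The formula has no tuning parameter. Under the conditions below its inverses exist with probability approaching one, although it need not be positive semidefinite in every sample.

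\section{Robustness to Many Misspecified Moments}

From now on $q$ and the law of $X_i$ may depend on $n$. Define
\begin{align*}
\theta_1^*&=\argmin_\theta E\big[g_n(\theta)'(W_n+I/n)^{-1}g_n(\theta)\big],\\
\theta_2^*&=\argmin_\theta E\big[g_n(\theta)'(\Omega_n(\theta_1^*)+I/n)^{-1}g_n(\theta)\big].
\end{align*}
The ridge $I/n$ only makes the expectations finite and is not used in estimation. Let $Q_j$ be half the Hessian of the $j$th expected criterion. Throughout, $c$ and $C$ are positive constants that do not depend on $n$.

\begin{assumption}\
\begin{enumerate}
\item[(i)] $X_1,\dots,X_n$ are i.i.d., $k$ and $d$ are fixed, $q\le n$, and $\|B\|\le C$.
\item[(ii)] $\sup_n\sup_{\|z\|=1}E\|Z_i'z\|^p<\infty$ for every $p\ge1$.
\item[(iii)] The smallest singular values of $Q_1$ and $Q_2$ are at least $c$.
\item[(iv)] For every fixed $n_0$ and $p$, with probability $1-O(n^{-p})$ the smallest eigenvalues of $W_n$ and $\Omega_n(\theta_1^*)$ are at least $c$, also after the last $n_0$ observations are left out of the sums.
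\end{enumerate}
\end{assumption}

The assumption does not require $g(\theta)$ to vanish or to be small anywhere. Condition (ii) concerns only one-dimensional projections. Condition (iii) follows from the others if $G'G\succeq cI$, by Lemma \ref{mean}. Section 6.1 verifies (iv) for every limit of $q/n$ below one.

\begin{theorem}\label{main}
Under Assumption 1 there are bounded nonrandom matrices $V_{j,n}\succeq0$, $j=1,2$, such that
\[
\widehat V_{tc}(\hat\theta_j)-V_{j,n}\pto0,
\]
and, along every subsequence on which $V_{j,n}\to V_j$,
\[
\sqrt n(\hat\theta_j-\theta_j^*)\dto N(0,V_j).
\]
If $q/n\to0$, then $\theta_j^*-\theta_j=O(q/n)$. In particular, $\theta_j$ may replace $\theta_j^*$ when $q=o(\sqrt n)$.
\end{theorem}

If the eigenvalues of $V_{j,n}$ are bounded away from zero, it follows that
\[
\widehat V_{tc}(\hat\theta_j)^{-1/2}\sqrt n(\hat\theta_j-\theta_j^*)\dto N(0,I_k).
\]
The next theorem says when the third correction is needed.

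\begin{theorem}\label{sharp}\
\begin{enumerate}
\item[(i)] Suppose that either HKL's assumptions hold, or Assumption 1 holds and $q/n\to0$. Then $\widehat V_{tc}(\hat\theta_j)-\widehat V_{dc}(\hat\theta_j)\pto0$ for $j=1,2$.
\item[(ii)] For each $\alpha\in(0,1)$ there are correctly specified models, and misspecified models, that satisfy Assumption 1 with $q/n\to\alpha$ and $\theta_j^*=\theta_j$, and in which $\widehat V_{dc}(\hat\theta_2)$ converges in probability to a number strictly below the asymptotic variance.
\end{enumerate}
\end{theorem}

By part (i), the new estimator is also consistent for fixed $q$ under HKL's fourth-moment conditions.

\medskip\noindent\textbf{Remark 1 (Centering).} Any nonrandom center that gives $\hat\theta_j$ a mean-zero normal limit lies within $o(n^{-1/2})$ of $\theta_j^*$, by Theorem \ref{main}. The change of center therefore cannot be avoided for these estimators. The gap $\theta_j^*-\theta_j$ is the familiar many-moment bias, and it can be nonzero in a correct model. Section 5 removes it in that case. We do not claim general inference on $\theta_j$ in misspecified models beyond $q=o(\sqrt n)$.

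\medskip\noindent\textbf{Remark 2 (Scope).} For growing $q$ we require moments of all orders. Assumption 1 excludes indicators of many small groups as instruments, and it excludes weights for which the number of columns of $U_i$ grows.

\section{Cross-Fitted GMM}

Sample splitting is a known remedy for many-moment bias (Angrist and Krueger, 1995; Altonji and Segal, 1996). Under misspecification with $q$ proportional to $n$, the noise in the fitted instruments and the dependence between folds both enter the limiting variance. Formula \eqref{Chat} captures both.

Fix $L\ge2$. Draw fold labels $f_i$ independently and uniformly from $\{1,\dots,L\}$, independently of the data. For each fold $f$, put
\begin{gather*}
\Xi_{1f}=\frac{L-1}{L}B+\frac1n\sum_{i:f_i\ne f}U_iU_i',\qquad
\Xi_{2f}=\frac1n\sum_{i:f_i\ne f}g_i(\vartheta)g_i(\vartheta)',\\
\widehat\Pi_{jf}=\Xi_{jf}^{-1}\frac1n\sum_{i:f_i\ne f}G_i,\qquad
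S_j(\theta)=\frac1n\sum_i\widehat\Pi_{jf_i}'g_i(\theta).
\end{gather*}
The estimator $\tilde\theta_1$ solves $S_1(\theta)=0$. The root of $S_2$ is $\tilde\theta_2(\vartheta)$, and $\tilde\theta_2=\tilde\theta_2(\tilde\theta_1)$.

Replace $Z_i$ by $[1\{f_i=1\}Z_i,\dots,1\{f_i=L\}Z_i]$. Then each $\Xi_{jf}$ comes from a block, whose matrix $w_{jf}$ has $w_j$ in every diagonal position except the $f$th, with $w_2=u(\vartheta)u(\vartheta)'$. Let $J_f$ stack $L$ copies of $J$ with the $f$th set to zero. Let $u_f(\theta)$ have $u(\theta)$ in position $f$ and zeros elsewhere. Then
\begin{equation}\label{score}
S_j(\theta)=\sum_fJ_f'\Phi_{jf}u_f(\theta).
\end{equation}

Define $\widehat V_{tc}(\tilde\theta_j)$ by \eqref{tc}, evaluating at $\vartheta=\tilde\theta_1$, with $\widehat Q_j=\partial S_j/\partial\theta'$ and $\widehat D_n=\partial\tilde\theta_2(\vartheta)/\partial\vartheta'$. For steps $j$ and $\tilde\jmath$, the $(\mu,\nu)$ entry of the corresponding submatrix of $\widehat\Sigma$ is now
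\[
\sum_{f,\tilde f}\widehat C_{jf,\,\tilde\jmath\tilde f}\big(A_{jf\mu},A_{\tilde\jmath\tilde f\nu}\big),
\]
where $A_{jf\mu}$ is the symmetric part of $J_f[.,\mu]u_f(\tilde\theta_j)'$.

The centers are defined recursively. Let $\Pi_j=E\widehat\Pi_{jf_1}$, computed with $I/n$ added to $\Xi_{jf}$ and, for $j=2$, at $\vartheta=\theta_1^\dagger$. Let $\theta_j^\dagger$ solve
\begin{equation}\label{dagger}
\Pi_j'g(\theta_j^\dagger)=0.
\end{equation}

\begin{theorem}\label{cf}
Suppose that Assumption 1(i)--(ii) hold, that (iii) holds for $Q_j=\Pi_j'G$, and that (iv) holds for the matrices $\Xi_{jf}$ at $\vartheta=\theta_1^\dagger$. Then all conclusions of Theorem \ref{main} hold with $(\tilde\theta_j,\theta_j^\dagger)$ in place of $(\hat\theta_j,\theta_j^*)$. If moreover $g(\theta_0)=0$, then $\theta_1^\dagger=\theta_2^\dagger=\theta_0$ and
\[
\widehat V_{tc}(\tilde\theta_j)^{-1/2}\sqrt n(\tilde\theta_j-\theta_0)\dto N(0,I_k),\qquad j=1,2.
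\]
\end{theorem}

The condition on $\Pi_j'G$ says that the fitted instruments are relevant out of sample. Under misspecification, \eqref{dagger} sets $k$ linear combinations of the population moments to zero, as a classical pseudo-true value does.

\section{Examples}

\subsection{Cross-sectional IV}

Let $g_i(\theta)=z_i(y_i-x_i'\theta)$, $U_i=z_i$ and $B=0$, so that $\hat\theta_1$ is 2SLS. Suppose that the coordinates of $z_i$ are i.i.d.\ from a fixed standardized sub-Gaussian law. Suppose also that $(y_i,x_i)$ has moments of every order bounded in $n$, that $y_i-x_i'\theta$ has a density bounded uniformly in $n$ and $\theta$, and that $G'G\succeq cI$. The dependence of $(y_i,x_i)$ on $z_i$ is otherwise arbitrary. Nonlinear first stages, heteroskedasticity and invalid instruments are all allowed.

Assumption 1 then holds whenever $\limsup q/n<1$. Condition (ii) follows from the Cauchy--Schwarz inequality. For (iv), we use a consequence of Rudelson and Vershynin (2009). If $q/N\le\alpha'<1$, an $N\times q$ matrix of such entries has smallest singular value at least $c\sqrt N$ with probability at least $1-2e^{-cN}$, where $c$ depends only on $\alpha'$ and the law.

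For small $\epsilon$, a union bound extends this to all subsamples that omit at most $\epsilon n$ observations. For small $\eta$, all but $\epsilon n/2$ of the residuals at $\theta_1^*$ exceed $\eta$ in absolute value, except with exponentially small probability. These two facts give (iv). The same argument verifies (iv) in Theorem \ref{cf} when $\limsup q/n<1-1/L$.

\subsection{A Mean with Auxiliary Moments}

Let $g_i(\theta)=(y_i-\theta,\xi_i')'$ and $W(X_i)=I$, where $y_i\sim N(0,1)$ is independent of $\xi_i\sim N(\delta,I_{q-1})$. Let $\|\delta\|$ be fixed and $q/n\to\alpha\in(0,1)$. The model is correct exactly when $\delta=0$. Put $\tau=(\alpha+\|\delta\|^2)/(1+\|\delta\|^2)$.

Appendix B shows that Assumption 1 holds, that $\theta_j^*=\theta_j=0$, and that
\begin{align}
\sqrt n\,\hat\theta_2&\dto N(0,V_2),\qquad V_2=1+\tau-\tau^2,\label{ex1}\\
\widehat V_{dc}(\hat\theta_2)&\pto V_2-\alpha(1-\tau)(1+2\tau),\label{ex2}\\
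\widehat V_w(\hat\theta_2)&\pto V_2+(\tau-\alpha)(1+2\tau),\label{ex3}
\end{align}
where $\widehat V_w$ is Windmeijer's estimator. The double correction is too small for every $\alpha>0$, and Windmeijer's is too large whenever $\delta\ne0$. By Theorem \ref{main}, $\widehat V_{tc}(\hat\theta_2)\pto V_2$ in all cases. At $\delta=0$ and $\alpha=1/2$, the limit in \eqref{ex2} is $3/4$ while $V_2=5/4$. This gives the 87\% coverage quoted in the introduction.

\appendix
\section*{Appendix A: Proofs}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius or Hilbert--Schmidt norm. The notation $Y=O_*(a_n)$ means $(E\|Y\|^p)^{1/p}\le C_pa_n$ for every $p$, and $Y=o_*(1)$ means that all these moments tend to zero. Such orders multiply, by H\"older's inequality. A variable that is $O_*(1)$ and $o_p(1)$ is $o_*(1)$.

We use the Efron--Stein inequality in the following form. If $T$ is a function of independent observations and $T_i$ does not depend on the $i$th, then $\Var T\le\sum_iE(T-T_i)^2$.

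The lemmas assume Assumption 1(i)--(ii) and concern \emph{regular} blocks. A block is regular if it is nonrandom, $\|w_a\|+\|B_a\|\le C$, $B_a\succeq I/n$, and $\Xi_a$ satisfies the eigenvalue bound in (iv).

A \emph{sample} $\cD$ consists of $n-O(1)$ independent copies of $Z_i$. The symbols $x,\tilde x,y$ denote further independent copies, and $E_x$ integrates over $x$ alone. By (ii), $x=O_*(\sqrt q)$. If $M$ is independent of $x$ and has a bounded number of columns, and $\chi$ is a scalar function, then (ii) and H\"older's inequality give
\begin{equation}\label{basic}
E\|x'M\|^p\le C_pE\|M\|^p,\qquad
\|E_x[\chi x]\|+\big\|E_x\big[\chi\,x[.,\mu]x[.,\nu]'\big]\big\|\le C(E_x|\chi|^{3/2})^{2/3}.
\end{equation}

For a regular block $(w,B)$ and a sample $\cD$, define
\begin{gather*}
R=\Big(nB+\sum_{Z\in\cD}ZwZ'\Big)^{-1},\qquad \beta=R\sum_{Z\in\cD}Z,\qquad F=\sum_{Z\in\cD}Z'\beta,\\
s(x)=x'\beta,\qquad r(x)=x'Rx,\qquad h(x,y)=x'Ry,\qquad
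\omega(x)=w^{1/2}\{I+w^{1/2}r(x)w^{1/2}\}^{-1}w^{1/2},\\
\kappa=(I+wr)^{-1}=I-\omega r,\qquad e=\kappa(I-ws),\qquad \phi=s+s'-s'ws+(I-ws)'re.
\end{gather*}
Here $0\preceq\omega=\kappa w\preceq w$, the matrix $r\kappa$ is symmetric, and $\kappa,e,\phi$ are polynomials in $s,r,\omega$. For the full sample, $F=n\Phi$. Let $\Delta_y$ denote the change caused by adding $y$ to $\cD$.

\begin{lemma}\label{update}
The matrices $nR$, $\beta$, $s(x)$, $e(x)$, $\phi(x)$ are $O_*(1)$, while $r(x)=O_*(q/n)$ and $h(x,y)=O_*(\sqrt q/n)$. Moreover,
\begin{gather}
\Delta_yF=\phi(y),\qquad \Delta_ys(x)=h(x,y)e(y),\qquad \Delta_yh(x,\tilde x)=-h(x,y)\omega(y)h(y,\tilde x),\label{u1}\\
\Delta_yr(x),\ \Delta_y\omega(x)=O_*(n^{-1}),\qquad \Delta_ye(x)=-\omega(x)h(x,y)e(y)+O_*(n^{-1}),\label{u2}\\
\Delta_y\tr\{A\phi(x)\}=2\tr\{Ae(x)'h(x,y)e(y)\}+O_*(n^{-1})\quad\text{for bounded symmetric }A,\label{u3}\\
E_y[h(x,y)e(y)]=O_*(n^{-1}),\qquad E_y[h(x,y)\omega(y)h(y,\tilde x)]=O_*(n^{-3/2}).\label{u4}
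\end{gather}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{update}:} We always have $\|nR\|\le n$, and $\|nR\|\le1/c$ with probability $1-O(n^{-p})$ for every $p$. Hence $nR=O_*(1)$. Next, $\|EZ_i\|\le C$, and each of the $qd$ entries of $\sum(Z-EZ)$ is $O_*(\sqrt n)$. Thus $\sum Z=O_*(n)$ and $\beta=O_*(1)$. The other orders follow from \eqref{basic}.

The Woodbury identity gives $\Delta_yR=-Ry\omega(y)y'R$ and $\Delta_y\beta=Rye(y)$. Hence $\Delta_yF=s+s'e+re$, evaluated at $y$. This equals $\phi(y)$ because $e=I-ws-wre$. We have proved \eqref{u1} and the bound on $\Delta_yr$. The identity $\Delta_y\omega=-(\omega+\Delta_y\omega)(\Delta_yr)\omega$ then gives the rest of \eqref{u2}.

At fixed $r$, the differential of $\phi$ in $s$ is $e'\,ds+ds'\,e$, which gives \eqref{u3}. Finally, $E_y[ye(y)]$ and $E_y[y\omega(y)y']$ are $O_*(1)$ by \eqref{basic}, and they are independent of $x$ and $\tilde x$. This gives \eqref{u4}. \qed

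\medskip
Now take two regular blocks $a$ and $b$, possibly equal. Compute the quantities for $a$ from a sample $\cD_a$ and those for $b$ from a second sample $\cD_b$. The samples share $t$ observations and are otherwise independent.

A \emph{local polynomial} $\pi(x)$ is a polynomial, with bounded degree and bounded nonrandom coefficients, in the entries of $s(x),r(x),\omega(x)$ for the two blocks. Define
\[
v(x)=e_a(x)\otimes e_b(x),\qquad \Lambda(x)=\omega_a(x)\otimes\omega_b(x),\qquad K(x,y)=n\,h_a(x,y)\otimes h_b(x,y),
\]
and $\bar\Lambda(x)=E[\omega_a(x)\mid x]\otimes E[\omega_b(x)\mid x]$.

On the space $L^2$ of square-integrable $\mathbb R^{d^2}$-valued functions of $x$, let $\Lambda$ and $\bar\Lambda$ act by multiplication, and let $(K\chi)(x)=E_y[K(x,y)\chi(y)]$. Operators act on $v$ column by column. By Lemma \ref{update}, $\|K\|_F=O_*(1)$.

\begin{lemma}\label{conc}
The operator $K$ is positive semidefinite. Uniformly in $t$:
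\begin{enumerate}
\item[(a)] $\Var(E_x[\chi(x)\pi(x)])\le Cn^{-1}E_x\chi^2$ for each local polynomial $\pi$ and all nonrandom scalar $\chi$;
\item[(b)] $\Lambda(x)-\bar\Lambda(x)=o_*(1)$;
\item[(c)] $\|K-EK\|=o_*(1)$, where the expectation is over the samples.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{conc}:} (a) Let $E_x\chi^2=1$. Delete an observation $y$ from the one or two samples that contain it. By \eqref{u1}--\eqref{u2}, the change in $\pi(x)$ is $O_*(n^{-1})$ plus a bounded number of terms, each an entry of a matrix $\pi_1(x)x'Rye(y)$. Here $\pi_1$ is a local polynomial and all quantities are computed from the samples without $y$.

By \eqref{basic} and H\"older's inequality, $E_x[\chi\pi_1x]=O_*(1)$. This matrix is independent of $y$, so $E_x[\chi\pi_1x]'Rye(y)=O_*(n^{-1})$. The change in $E_x[\chi\pi]$ is therefore $O_*(n^{-1})$, and the Efron--Stein inequality gives (a).

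(b) Apply the same inequality to $\omega(x)$, conditionally on $x$, using \eqref{u2}. Then use the boundedness of $\omega$.

(c) Define the nonrandom map $\mathcal T\chi=n^{-1/2}E_x[(x\otimes x)\chi(x)]$ from $L^2$ to $\mathbb R^{q^2}$. Then
\[
K=\mathcal T^*(nR_a\otimes nR_b)\mathcal T\succeq0.
\]
The kernel of $\mathcal T^*\mathcal T$ is $n^{-1}(x'y)\otimes(x'y)$, so $\|\mathcal T^*\mathcal T\|_F\le Cq/n\le C$. Its $m$th largest eigenvalue is thus at most $Cm^{-1/2}$. If $P_m$ projects onto its leading $m$ eigenfunctions, then
\[
E\|K-P_mKP_m\|\le Cm^{-1/4}.
\]
For nonrandom unit vectors $\chi_1,\chi_2\in L^2$, \eqref{basic} shows that $\sqrt n\,\mathcal T\chi_l=\operatorname{vec}(M_l)$ with $\|M_l\|\le C$. Hence $E_x[\chi_1'K\chi_2]=n\tr(M_1'R_bM_2R_a)$.

Deleting an observation changes $R_a$ and $R_b$ by matrices of rank at most $d$ and norm $O_*(n^{-1})$. It therefore changes this expression by $O_*(n^{-1})$, so the expression has variance at most $C/n$. Consequently,
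\[
E\|K-EK\|\le C(m^{-1/4}+mn^{-1/2}).
\]
Take $m=\lceil n^{2/5}\rceil$. \qed

\medskip
For the next three lemmas, let $A_a$ be bounded nonrandom symmetric matrices. Write $T_a=\tr(A_a\Phi_a)$ and $\psi_a(x)=\tr\{A_a\phi_a(x)\}$. For samples of size $n-1$ that share $t$ observations, put
\[
\sigma_t=E\Cov_x\{\psi_a(x),\psi_b(x)\},\qquad v_t(x)=E[v(x)\mid x],\qquad K_t=EK .
\]
The quantities $\sigma_t$, $\|v_t\|_{L^2}$ and $\|K_t\|_F$ are bounded. The operator $\bar\Lambda$ is bounded and does not depend on $t$.

\begin{lemma}\label{clt}
We have $n\Cov(T_a,T_b)=n^{-1}\sum_{t=0}^{n-1}\sigma_t=O(1)$. Let $T$ be the sum of the $T_a$ over finitely many regular blocks. Then $\sqrt n(T-ET)\dto N(0,\sigma^2)$ along any subsequence on which $n\Var T\to\sigma^2$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{clt}:} Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$, and let $\cD_{-t}$ omit $Z_t$ from the full sample. By \eqref{u1}, the martingale differences of $nT_a$ are
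\[
d_{at}=E\big[\psi_a(Z_t;\cD_{-t})-E_x\psi_a(x;\cD_{-t})\mid\mathcal F_t\big]=O_*(1).
\]
Use independent copies of $Z_{t+1},\dots,Z_n$ in $d_{at}$ and $d_{bt}$. This gives
\[
E[d_{at}d_{bt}\mid\mathcal F_{t-1}]=E\big[\Cov_x\{\psi_a(x;\cD_a),\psi_b(x;\cD_b)\}\mid\mathcal F_{t-1}\big],
\]
where the two samples share $Z_1,\dots,Z_{t-1}$. Taking expectations proves the identity.

Apply Lemma \ref{conc}(a) to $\psi_a$, $\psi_b$ and $\psi_a\psi_b$. It shows that the last display differs from $\sigma_{t-1}$ by $O(n^{-1/2})$ in $L^1$, uniformly in $t$. The sum of the conditional variances for $\sqrt n(T-ET)$ therefore converges in probability to $\sigma^2$. The sum of the fourth moments of its differences is $O(n^{-1})$. These are the hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). \qed

\medskip
The key step is to express the average over all overlaps through the case of two identical samples, $t=n-1$, which can be estimated. Write $\bar\sigma,\bar v,\bar K$ for the values at $t=n-1$. Define the bounded symmetric bilinear form
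\[
\langle v,\tilde v\rangle=E_x\tr\{(A_a\otimes A_b)v(x)'\tilde v(x)\}.
\]
Self-adjoint operators on $L^2$ are symmetric for this form.

\begin{lemma}\label{identity}
$n\Cov(T_a,T_b)=\bar\sigma-2\langle\bar v,\bar K(I+\bar\Lambda\bar K)^{-1}\bar v\rangle+o(1)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{identity}:} Start from two samples of size $n-2$ that share $t\le n-2$ observations. Adding the same $y$ to both gives overlap $t+1$. Adding independent observations gives overlap $t$. So, for functions $Y_a$ of $\cD_a$ and $Y_b$ of $\cD_b$, passing from $t$ to $t+1$ changes $E[Y_a\otimes Y_b]$ by
\[
E\big\{E_y[\Delta_yY_a\otimes\Delta_yY_b]-E_y\Delta_yY_a\otimes E_y\Delta_yY_b\big\}.
\]
Apply this, conditionally on $x$ and $\tilde x$, with $Y$ equal to $e(x)$, to $\sqrt n\,h(x,\tilde x)$, and to $\psi(x)-E_x\psi(x)$.

In each case Lemma \ref{update} gives $\Delta_yY$ as a leading term of order $O_*(n^{-1/2})$ plus $O_*(n^{-1})$, and \eqref{u4} gives $E_y\Delta_yY=O_*(n^{-1})$. In the third case we also use $\Delta_yE_x\psi=O_*(n^{-1})$, which follows from the transpose of the first bound in \eqref{u4}. Multiplying the leading terms yields
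\begin{equation}\label{rec0}
\begin{aligned}
n(v_{t+1}-v_t)&=E[\Lambda Kv]+O(n^{-1/2}),\\
n(K_{t+1}-K_t)&=E[K\Lambda K]+O(n^{-1/2}),\\
n(\sigma_{t+1}-\sigma_t)&=4E\langle v,Kv\rangle+O(n^{-1/2}).
\end{aligned}
\end{equation}
The first two errors are in $L^2$ norm and Hilbert--Schmidt norm. The right sides may be computed from samples of size $n-1$ with overlap $t$, since adding an observation changes $v(x)$, $\Lambda(x)$ and $K(x,y)$ by $O_*(n^{-1/2})$.

We next replace the random factors by their means. For each $x$, apply Lemma \ref{conc}(a) with $\chi$ an entry of $K_t(x,\cdot)$. This gives $E\|K_t(v-v_t)\|_{L^2}^2\le C\|K_t\|_F^2/n$. Together with parts (b) and (c), we obtain
\begin{equation}\label{replace}
\|K_t(v-v_t)\|_{L^2}+\|(\Lambda-\bar\Lambda)K\|_F+\|K-K_t\|=o_*(1).
\end{equation}
Now use the identities
\[
Kv-K_tv_t=(K-K_t)v+K_t(v-v_t),\qquad
\langle v,K_tv\rangle-\langle v_t,K_tv_t\rangle=\langle v+v_t,K_t(v-v_t)\rangle .
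\]
Uniformly in $t$, and with the second error in operator norm, \eqref{rec0} becomes
\begin{equation}\label{rec}
\begin{aligned}
n(v_{t+1}-v_t)&=\bar\Lambda K_tv_t+o(1),\\
n(K_{t+1}-K_t)&=K_t\bar\Lambda K_t+o(1),\\
n(\sigma_{t+1}-\sigma_t)&=4\langle v_t,K_tv_t\rangle+o(1).
\end{aligned}
\end{equation}

To solve these equations, put $\rho_t=t/n$ and $\mathcal E_t=K_t-K_0-\rho_tK_0\bar\Lambda K_t$. Then $\mathcal E_0=0$ and
\[
n(\mathcal E_{t+1}-\mathcal E_t)=\mathcal E_t\bar\Lambda K_t+o(1).
\]
The discrete Gronwall inequality gives $\max_t\|\mathcal E_t\|=o(1)$. Next put $\gamma_t=\rho_t\sigma_t-2\rho_t^2\langle v_t,K_0v_t\rangle$. By \eqref{rec},
\begin{align*}
n(\gamma_{t+1}-\gamma_t)
&=\sigma_t+4\rho_t\langle v_t,K_tv_t\rangle-4\rho_t\langle v_t,K_0v_t\rangle-4\rho_t^2\langle v_t,K_0\bar\Lambda K_tv_t\rangle+o(1)\\
&=\sigma_t+4\rho_t\langle v_t,\mathcal E_tv_t\rangle+o(1)=\sigma_t+o(1).
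\end{align*}
Summing over $t$ and using Lemma \ref{clt} gives $n\Cov(T_a,T_b)=\bar\sigma-2\langle\bar v,K_0\bar v\rangle+o(1)$.

Finally, $\mathcal E_{n-1}=o(1)$ says that $\bar K=K_0(I+\bar\Lambda\bar K)+o(1)$. With $\bar N=\bar\Lambda^{1/2}\bar K\bar\Lambda^{1/2}\succeq0$, the inverse
\begin{equation}\label{inv}
(I+\bar\Lambda\bar K)^{-1}=I-\bar\Lambda^{1/2}(I+\bar N)^{-1}\bar\Lambda^{1/2}\bar K
\end{equation}
exists and is bounded in $n$. Hence $K_0=\bar K(I+\bar\Lambda\bar K)^{-1}+o(1)$. \qed

\begin{lemma}\label{est}
For regular blocks, $\|(I+\widehat\Lambda\widehat K)^{-1}\|=O_p(1)$ and $\widehat C_{ab}(A_a,A_b)-n\Cov(T_a,T_b)\pto0$. For every local polynomial, $n^{-1}\sum_i\pi(Z_i;\cD_{-i})-E\pi(Z_1;\cD_{-1})\pto0$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{est}:} Here both blocks use the same sample.

\emph{Step 1: a law of large numbers.} Fix $m$. Let $\pi(x_1,\dots,x_m;\cD)$ be a polynomial, with bounded degree and coefficients, in the entries of $s(x_i)$, $r(x_i)$, $\omega(x_i)$ and $\sqrt n\,h(x_i,x_l)$, $i\ne l$. At independent arguments it is $O_*(1)$, and adding an observation to $\cD$ changes it by $O_*(n^{-1/2})$. We claim that
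\begin{equation}\label{lln}
n^{-m}\sum_{\mathbf i}\pi(Z_{\mathbf i};\cD_{-\mathbf i})=E_{x_1,\dots,x_m}\pi(x_1,\dots,x_m;\cD_{-n})+o_p(1),
\end{equation}
where $\mathbf i$ ranges over $m$-tuples of distinct indices.

Center each summand at its conditional mean given $\cD_{-\mathbf i}$. For two disjoint tuples, delete both tuples from both samples, at a cost of $O_*(n^{-1/2})$. The two centered terms are then conditionally independent with mean zero. Overlapping pairs of tuples form a fraction $O(n^{-1})$ of all pairs. So the centered average has second moment $O(n^{-1/2})$. Each conditional mean is within $O_*(n^{-1/2})$ of the expectation in \eqref{lln}, which proves the claim.

The case $m=1$ and Lemma \ref{conc}(a) give the last assertion of the lemma.

\emph{Step 2: the sample quantities.} The updates in Lemma \ref{update} show that $\hat\kappa_i$, $\hat\kappa_iw$, $H_{ii}\hat\kappa_i^{-1}$, $\hat s_i$, $\hat e_i$ equal $\kappa$, $\omega$, $r$, $s+re$, $e$, all evaluated at $(Z_i;\cD_{-i})$. At the same point,
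\[
\phi=\hat s_i+s'e=\hat s_i+\hat s_i'e-e're=\hat\phi_i.
\]
By Step 1, the sample covariance in \eqref{Chat} is $\bar\sigma+o_p(1)$.

Applying the update of $R$ twice gives, for $i\ne l$,
\begin{equation}\label{hhat}
\hat h_{il}=h(Z_i,Z_l;\cD_{-il})\,\kappa(Z_l;\cD_{-il})\,\hat\kappa_l^{-1}=h(Z_i,Z_l;\cD_{-il})\{I+O_*(n^{-1})\}.
\end{equation}
So $\widehat K$ is symmetric with cells of order $O_*(n^{-1})$, and $\|\widehat K\|_F=O_*(1)$. Also, $\widehat\Lambda$ is positive semidefinite and bounded, and $\|\hat v\|_F^2=O_*(n)$.

\emph{Step 3: powers.} We show that, for fixed $m$,
\begin{align}
n^{-1}\tr\{(A_a\otimes A_b)\hat v'\widehat K(\widehat\Lambda\widehat K)^m\hat v\}&=\langle\bar v,\bar K(\bar\Lambda\bar K)^m\bar v\rangle+o_p(1),&&m\ge0,\label{pow1}\\
\tr(\widehat\Lambda\widehat K)^m&=\tr(\bar\Lambda\bar K)^m+o_p(1),&&m\ge3.\label{pow2}
\end{align}
Each left side is an average of $O_*(1)$ terms over tuples of indices. Tuples with a repeated index contribute $O_*(n^{-1})$. For the other tuples, Step 2 and Lemma \ref{update} let us compute every factor from $\cD_{-\mathbf i}$, at a cost of $O_*(n^{-1/2})$.

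By \eqref{lln}, the left sides therefore equal $\langle v,K(\Lambda K)^mv\rangle+o_p(1)$ and $\tr(\Lambda K)^m+o_p(1)$, computed from $\cD_{-n}$. Now apply \eqref{replace} with $t=n-1$. For \eqref{pow2}, telescope the difference of powers. Since $m\ge3$, each term has one factor that is small in operator norm and at least two that are bounded in Hilbert--Schmidt norm.

\emph{Step 4: inversion.} Let $\widehat N=\widehat\Lambda^{1/2}\widehat K\widehat\Lambda^{1/2}$. For a large constant $C_0$, both $\|\widehat N\|_F$ and $\|\bar N\|_F$ are at most $C_0$ with probability as close to one as we wish.

Approximate $\min(\lambda,0)$ within $\epsilon$ on $[-C_0,C_0]$ by a polynomial, and multiply by $\lambda^3$. Summed over the eigenvalues of either operator, the approximation error is at most $\epsilon C_0^3$. By \eqref{pow2} and $\bar N\succeq0$, the sum of the fourth powers of the negative eigenvalues of $\widehat N$ is therefore $o_p(1)$.

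Hence $\widehat N\succeq-I/2$ with probability approaching one, and the sample version of \eqref{inv} bounds the inverse. Finally, approximate $(1+\lambda)^{-1}$ uniformly on $[-1/2,C_0]$ by a polynomial in both versions of \eqref{inv}. By \eqref{pow1},
\[
n^{-1}\tr\{(A_a\otimes A_b)\hat v'\widehat K(I+\widehat\Lambda\widehat K)^{-1}\hat v\}=\langle\bar v,\bar K(I+\bar\Lambda\bar K)^{-1}\bar v\rangle+o_p(1).
\]
Lemma \ref{identity} completes the proof. \qed

\medskip
Write $Y\prec a_n$ if $\|Y\|=O_p(n^\epsilon a_n)$ for every $\epsilon>0$. The maximum of polynomially many variables that are uniformly $O_*(a_n)$ is $\prec a_n$.

\begin{lemma}\label{pert}
We have $n^{-1}\sum_iZ_iZ_i'\prec1$. Suppose that the matrices $w$ and $B$ of two regular blocks are changed by random amounts $\prec n^{-1/2}$, and let $\Delta$ denote the resulting changes. Then
\[
\|\Delta\Xi^{-1}\|+\|\Delta\widehat\Lambda\|+\|\Delta\widehat K\|_F\prec n^{-1/2},\qquad
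\sum_i\big(\|\Delta\hat s_i\|^2+\|\Delta\hat\phi_i\|^2\big)+\|\Delta\hat v\|_F^2\prec1 .
\]
The bound for $\hat\phi_i$ also holds for its leverage term alone. Each of the two terms of \eqref{Chat} changes by $o_p(1)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{pert}:} For independent positive semidefinite $q\times q$ matrices with $\|Y_i\|\le M$, the matrix Chernoff inequality (Tropp, 2012) gives
\[
E\Big\|\sum_iY_i\Big\|\le C\Big\{\Big\|\sum_iEY_i\Big\|+M\log(2q)\Big\}.
\]
Apply it to $Y_i=n^{-1}Z_iZ_i'1\{\|Z_i\|^2\le n^{1+\epsilon}\}$. With probability approaching one no observation is truncated, so the first claim follows. It implies $\Delta\Xi\prec n^{-1/2}$, and hence $\Delta\Xi^{-1}\prec n^{-1/2}$.

The $nd\times nd$ matrix $H=(H_{il})$ therefore satisfies $\|\Delta H\|\prec n^{-1/2}$ and $\|\Delta H\|_F\prec1$. Before the change, $H_{ii}$ and $\hat\kappa_i^{-1}$ are $\prec1$ uniformly in $i$. So $\Delta\hat\kappa_i$ and $\Delta\hat\kappa_i^{-1}$ are uniformly $\prec n^{-1/2}$, and so is $\Delta\widehat\Lambda$.

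By \eqref{hhat} and the bound on $\|\Delta H\|$, the off-diagonal $H_{il}$ and $\hat h_{il}$ are uniformly $\prec n^{-1/2}$ both before and after the change. It follows that $\sum_{i\ne l}\|\Delta\hat h_{il}\|^2\prec1$, and then that $\|\Delta\widehat K\|_F\prec n^{-1/2}$.

Next,
\[
\sum_i\|\Delta\hat s_i\|^2\le\Big\|\sum_iZ_iZ_i'\Big\|\,\|\Delta\Xi^{-1}\|^2\,\|\bar Z\|_F^2\prec1.
\]
Thus $\hat s_i$ and $\hat e_i$ are uniformly $\prec1$ both before and after the change. Expanding the products that define $\hat\phi_i$ and $\hat v$ gives their bounds. The last claim follows from the Cauchy--Schwarz inequality and the bound on the inverse in Lemma \ref{est}. \qed

\begin{lemma}\label{mean}
For a regular block, $0\preceq E\Phi-(EZ_i)'(E\Xi)^{-1}(EZ_i)\preceq C(q/n)I$ for large $n$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{mean}:} For large $n$, $E\Xi\succeq cI/2$, so $\beta_0=(E\Xi)^{-1}EZ_i$ is bounded. With $\zeta=\bar Z-\Xi\beta_0$,
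\[
\Phi=\bar Z'\beta_0+\beta_0'\bar Z-\beta_0'\Xi\beta_0+\zeta'\Xi^{-1}\zeta.
\]
The first three terms together have expectation $(EZ_i)'(E\Xi)^{-1}(EZ_i)$. Each of the $qd$ entries of $\zeta$ is an average of centered i.i.d.\ $O_*(1)$ variables. The last term is therefore positive semidefinite and $O_*(q/n)$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{main}:} We use the form \eqref{score}, so that the argument also covers cross-fitting. For ordinary GMM the sum has one term, with $J_f=J$ and $u_f=u$.

Let $S_j^*$ be $S_j$ with the ridge $I/n$ added and with $\vartheta=\theta_1^*$. Then $ES_j^*(\theta)=Q_j(\theta-\theta_j^*)$. The blocks in $S_1^*$ are regular, so $ES_1^*(0)$ is bounded, and $\theta_1^*$ is bounded by (iii). Hence the blocks in $S_2^*$ are regular and $\theta_2^*$ is bounded.

Put $S^*=(S_1^*(\theta_1^*)',S_2^*(\theta_2^*)')'$ and $\Sigma_n=n\Var S^*$. By Lemma \ref{clt}, $\Sigma_n$ is bounded, and $\sqrt nS^*$ has the corresponding centered normal limit along every subsequence on which $\Sigma_n$ converges. Also, each regular $\Phi$ is within $O_p(n^{-1/2})$ of its mean. Removing the ridge changes $\Phi$ by $O_p(n^{-1})$. Since the scores are affine in $\theta$,
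\begin{equation}\label{lin}
\hat\theta_1-\theta_1^*=-Q_1^{-1}S_1^*(\theta_1^*)+O_p(n^{-1}),\qquad
\hat\theta_2(\theta_1^*)-\theta_2^*=-Q_2^{-1}S_2^*(\theta_2^*)+O_p(n^{-1}).
\end{equation}

Consider the ball $\|\vartheta-\theta_1^*\|\le n^{-1/2}\log n$. By the first claim of Lemma \ref{pert}, the first two derivatives of $\Xi_{2f}$ in $\vartheta$ are $\prec1$ uniformly on this ball. Uniformly on the ball, it follows that $\Xi_{2f}^{-1}=O_p(1)$, that $\partial S_2/\partial\theta'=Q_2+o_p(1)$, and that the first two derivatives of $\Phi_{2f}$ and $\hat\theta_2(\vartheta)$ are $\prec1$. Taylor's theorem gives
\begin{equation}\label{taylor}
\hat\theta_2=\hat\theta_2(\theta_1^*)+\widehat D_n(\hat\theta_1-\theta_1^*)+o_p(n^{-1/2}).
\end{equation}

Also, $\widehat D_n$ is within $o_p(1)$ of the derivative of $\hat\theta_2(\vartheta)$ at $\theta_1^*$. Column $\mu$ of that derivative is
\[
\Big(\frac{\partial S_2}{\partial\theta'}\Big)^{-1}\sum_fJ_f'\Big\{\frac1n\sum_i\hat s_{2f,i}'\frac{\partial w_{2f}}{\partial\vartheta_\mu}\hat s_{2f,i}\Big\}u_f(\hat\theta_2(\theta_1^*)).
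\]
By Lemma \ref{pert}, restoring the ridge changes the average in braces by $o_p(1)$. Its entries are then averages of local polynomials, because $\hat s_i=s+re$. Lemma \ref{est} shows that $\widehat D_n=D_n+o_p(1)$ for a bounded nonrandom $D_n$.

Let $M_1=[Q_1^{-1},0]$, $M_2=[D_nQ_1^{-1},Q_2^{-1}]$ and $V_{j,n}=M_j\Sigma_nM_j'$. By \eqref{lin} and \eqref{taylor},
\[
\sqrt n(\hat\theta_j-\theta_j^*)=-M_j\sqrt nS^*+o_p(1).
\]
Passing to further subsequences on which $M_j$ and $\Sigma_n$ converge proves normality.

The feasible blocks differ from the regular ones by $O_p(n^{-1/2})$. The form $\widehat C_{ab}$ is bilinear on a space of fixed dimension, and $u_f(\hat\theta_j)-u_f(\theta_j^*)\pto0$. Lemmas \ref{est} and \ref{pert} thus give $\widehat\Sigma-\Sigma_n\pto0$. Since $\widehat M_j-M_j\pto0$, consistency follows.

Finally, let $q/n\to0$. By (iv), $W$ and $\Omega(\theta_1^*)$ have bounded inverses. By Lemma \ref{mean}, the coefficients of the affine maps $ES_1^*(\theta)$ and $ES_2^*(\theta)$ are within $O(q/n)$ of those of $G'W^{-1}g(\theta)$ and $G'\Omega(\theta_1^*)^{-1}g(\theta)$. By (iii), $\theta_1^*-\theta_1=O(q/n)$. Then $\|\Omega(\theta_1^*)-\Omega(\theta_1)\|=O(q/n)$ by (ii), and $\theta_2^*-\theta_2=O(q/n)$ follows in the same way. \qed

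\bigskip
\noindent\textbf{Proof of Theorem \ref{sharp}:} Part (ii) is proved in Appendix B. For part (i), $\widehat M_j$ and $n^{-1}\sum_i\|m_i\|^2$ are $O_p(1)$ under either set of assumptions. So it suffices to show that the leverage terms have sample mean square $o_p(1)$ and that the interaction terms are $o_p(1)$.

Under Assumption 1, consider first the regular blocks. By Lemma \ref{update} and \eqref{hhat}, each leverage term is $O_*(q/n)$ and $\|\widehat K\|_F=O_*(q/n)$. Both claims therefore hold when $q/n\to0$. Lemma \ref{pert} transfers them to the feasible blocks.

Under HKL's assumptions, $E\|Z_i\|^4<\infty$, so $\max_i\|Z_i\|^4=o_p(n)$. Uniformly in $i$ and $l$,
\[
\|H_{il}\|\le O_p(n^{-1})\|Z_i\|\|Z_l\|,\qquad \hat\kappa_i=I+o_p(1),\qquad \|\hat e_i\|\le O_p(1)(1+\|Z_i\|).
\]
The leverage terms thus have mean square at most $O_p(n^{-3})\sum_i(1+\|Z_i\|)^8=o_p(1)$. Moreover, $\|\widehat K\|_F=O_p(n^{-1})$, $\|\widehat\Lambda\|=O_p(1)$ and $\|\hat v\|_F^2=O_p(n)$. So the interaction terms are $O_p(n^{-1})$. \qed

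\bigskip
\noindent\textbf{Proof of Theorem \ref{cf}:} The enlarged matrices $Z_i$ are i.i.d.\ and satisfy Assumption 1(i)--(ii). The matrix $\widehat\Pi_{jf_i}$ does not involve $X_i$ when $\vartheta$ is nonrandom. Hence
\[
ES_j^*(\theta)=\Pi_j'g(\theta)=Q_j(\theta-\theta_j^\dagger).
\]
The proof of Theorem \ref{main} now applies with $\theta_j^\dagger$ in place of $\theta_j^*$.

Suppose that $g(\theta_0)=0$. Then $\theta_j^\dagger=\theta_0$ by \eqref{dagger} and (iii). It remains to bound $V_{j,n}$ from below. We have $E[S_j^*(\theta_0)\mid X_i]=n^{-1}\Pi_j'g_i(\theta_0)$. The variance of a statistic dominates that of its projection onto sums of functions of single observations. Together with the Gauss--Markov inequality, this gives
\[
Q_j^{-1}\,n\Var\{S_j^*(\theta_0)\}\,(Q_j^{-1})'\succeq Q_j^{-1}\Pi_j'\Omega(\theta_0)\Pi_j(Q_j^{-1})'\succeq\{G'\Omega(\theta_0)^{-1}G\}^{-1}\succeq cI .
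\]
This settles $j=1$.

For $j=2$, the derivative of $S_2(\theta_0)$ in $\vartheta_\mu$ at $\vartheta=\theta_0$ is
\[
\sum_f\Big(\frac{\partial\widehat\Pi_{2f}}{\partial\vartheta_\mu}\Big)'\frac1n\sum_{i:f_i=f}g_i(\theta_0).
\]
Given the labels and the observations outside fold $f$, the $f$th term has mean zero and variance at most $Cn^{-1}\|\partial\widehat\Pi_{2f}/\partial\vartheta_\mu\|^2\prec n^{-1}$. Thus $D_n\to0$, and the lower bound holds for $V_{2,n}$ up to $o(1)$. \qed

\section*{Appendix B: Calculations for Section 6.2}

Conditions (i) and (ii) of Assumption 1 are immediate, and $G'G=1$. The map $y_i\mapsto-y_i$ preserves the law of the data. It shows successively that the one-step and two-step criteria, both expected and population, are even in $\theta$. Hence $\theta_j^*=\theta_j=0$. The matrix $\Omega_n(0)$ dominates the centered sample covariance matrix of standard Gaussian vectors. So (iv) follows from the singular value bound quoted in Section 6.1, and (iii) follows from Lemma \ref{mean}.

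Let $P$ project onto the columns of the matrix with rows $\xi_i'$. Put
\[
M=I-P,\qquad p=P\mathbf 1,\qquad \tau_n=\mathbf 1'p/n=p'p/n,\qquad \tilde y=y-\bar y\mathbf 1.
\]
Partitioned inversion gives
\[
\hat\theta_1=\bar y,\qquad \hat\theta_2(\vartheta)=\bar y-\tfrac1n(y-\vartheta\mathbf 1)'p,\qquad \widehat D_n=\tau_n,\qquad \widehat Q_2^{-1}=\tfrac1n\tilde y'M\tilde y.
\]
Thus $\hat\theta_2=n^{-1}\sum_i(1+\tau_n-p_i)y_i$. Given the $\xi_i$, the variable $\sqrt n\hat\theta_2$ is $N(0,1+\tau_n-\tau_n^2)$.

Let $S_\xi$ be the centered sample covariance matrix of the $\xi_i$. Then $1-\tau_n=(1+\bar\xi'S_\xi^{-1}\bar\xi)^{-1}$. The quadratic form is distributed as $n\|\bar\xi\|^2/\chi^2_{n-q+1}$, so it converges to $(\|\delta\|^2+\alpha)/(1-\alpha)$. Hence $\tau_n\pto\tau$, which proves \eqref{ex1}.

Substitution in \eqref{dc} gives
\[
\widehat V_{dc}(\hat\theta_2)=\frac1n\sum_i\big\{(1-p_i)(M\tilde y)_i+\tau_n\tilde y_i+\bar y-\hat\theta_2\big\}^2 .
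\]
With $R_i=(\sum_{l\ne i}\xi_l\xi_l')^{-1}$, we have
\[
M_{ii}=(1+\xi_i'R_i\xi_i)^{-1},\qquad 1-p_i=M_{ii}\Big(1-\xi_i'R_i\sum_{l\ne i}\xi_l\Big).
\]
With probability approaching one, $\max_i\|nR_i\|\le C$. The vectors $R_i\sum_{l\ne i}\xi_l$ are then bounded, and each is independent of its $\xi_i$. Hence $n^{-1}\sum_i(1-p_i)^4=O_p(1)$.

The matrix $R_i^{-1}$ is a central Wishart matrix plus a positive semidefinite matrix of rank one. So $\xi_i'R_i\xi_i=\tr R_i+o_p(1)\pto\alpha/(1-\alpha)$. By exchangeability and boundedness, $n^{-1}\sum_i(M_{ii}-1+\alpha)^2\pto0$.

Since $\bar y$ and $\hat\theta_2$ are $o_p(1)$, we obtain $\widehat V_{dc}(\hat\theta_2)=n^{-1}\|\Gamma y\|^2+o_p(1)$, where $\Gamma=\operatorname{diag}(1-p_i)M+\tau_nI$. Given the $\xi_i$, this quadratic form has variance
\[
2n^{-2}\|\Gamma'\Gamma\|_F^2\le Cn^{-2}\sum_i\{(1-p_i)^4+1\}=o_p(1),
\]
and mean
\[
\frac1n\sum_iM_{ii}\{(1-p_i)^2+2\tau_n(1-p_i)\}+\tau_n^2\pto(1-\alpha)(1-\tau)(1+2\tau)+\tau^2.
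\]
As $V_2=(1-\tau)(1+2\tau)+\tau^2$, this proves \eqref{ex2} and Theorem \ref{sharp}(ii).

Windmeijer's estimator here is $(1+2\widehat D_n)\widehat Q_2^{-1}+\widehat D_n^2\,\tilde y'\tilde y/n$. It converges to $(1-\alpha)(1+2\tau)+\tau^2$, which is \eqref{ex3}. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Altonji, J. and L. Segal (1996). Small-sample bias in GMM estimation of covariance structures. \emph{J. Bus. Econ. Statist.} 14.

Angrist, J. and A. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econ. Statist.} 13.

Bai, Z., B. Miao, and G. Pan (2007). On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35.

Bekker, P. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62.

Cattaneo, M., M. Jansson, and W. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} 113.

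Chang, W. and A. Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.} 36.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9.

El Karoui, N. and H. K\"osters (2011). Geometric sensitivity of random matrix results. arXiv:1105.1404.

El Karoui, N. and E. Purdom (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{J. Mach. Learn. Res.} 19.

Evdokimov, K. and M. Koles\'ar (2018). Inference in instrumental variables analysis with heterogeneous treatment effects. Working paper.

Hall, A. and A. Inoue (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. \emph{J. Econometrics} 114.

Hall, P. and C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

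Han, C. and P. Phillips (2006). GMM with many moment conditions. \emph{Econometrica} 74.

Hansen, B. and S. Lee (2021). Inference for iterated GMM under misspecification. \emph{Econometrica} 89.

Hartley, H., J. Rao, and G. Kiefer (1969). Variance estimation with one unit per stratum. \emph{J. Amer. Statist. Assoc.} 64.

Hwang, J., B. Kang, and S. Lee (2022). A doubly corrected robust variance estimator for linear GMM. \emph{J. Econometrics} 229. arXiv:1908.07821.

Kang, B. (2026). Efficient GMM and weighting matrix under misspecification. arXiv:2605.04961.

Kline, P. (2026). Repairing locally misspecified GMM: An empirical Bayes approach. arXiv:2608.23925.

Lee, S. (2014). Asymptotic refinements of a misspecification-robust bootstrap for generalized method of moments estimators. \emph{J. Econometrics} 178.

Newey, W. and F. Windmeijer (2009). Generalized method of moments with many weak moment conditions. \emph{Econometrica} 77.

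Rudelson, M. and R. Vershynin (2009). Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.} 62.

\emph{The variance of cross-validation in the proportional regime: Exact laws and critical learners}. arXiv:2612.41595.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Windmeijer, F. (2005). A finite sample correction for the variance of linear efficient two-step GMM estimators. \emph{J. Econometrics} 126.

Yap, L. (2024). Inference with many weak instruments and heterogeneity. arXiv:2408.11193.

Yin, Y. and W. Zhou (2023). Limiting behavior of bilinear forms for the resolvent of sample covariance matrices under elliptical distribution with applications. arXiv:2312.16373.
\par}

\end{document}
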